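# A $(1+1/\sqrt3)$-Competitive Randomized Algorithm for Minimum Spanning Trees under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every edge of a graph has an unknown weight in a given open or one-point interval, and the weight can be queried at a known cost. The goal is to identify a minimum spanning tree at small query cost. Megow, Meißner, and Skutella gave a randomized algorithm with competitive ratio $1+1/\sqrt2\approx1.707$ and proved a lower bound of $3/2$. We give a randomized algorithm with competitive ratio $1+1/\sqrt3\approx1.577$, where, as in their work, the weights are fixed before the random choices are made. The algorithm handles all graphs, arbitrary query costs, and minimum weight bases of arbitrary matroids. It runs in expected polynomial time and never pays more than $1+\sqrt3$ times the optimum. A variant that uses at most $k$ random bits has competitive ratio at most $1+\sqrt{1/3+(2/3)4^{-k}}$.

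**Key words.** Explorable Uncertainty, Competitive Analysis, Minimum Spanning Tree, Matroids, Randomized Algorithms

**AMS subject classifications.** 68W20, 68W27, 68R10

## 1. Introduction.

The input of an optimization problem is often known only approximately, and exact values must be bought through measurements. A planner may have an estimate for the cost of each link in a network, for example, while an exact figure requires an inspection. Many inspections turn out to be unnecessary, but which ones depends on the results of the others.

We study this question for the minimum spanning tree (MST) problem. Each edge comes with an open or one-point interval that contains its weight. An algorithm queries edges adaptively until it can name a tree that is minimum whatever the remaining weights are. Its query cost is compared with that of a cheapest query set that suffices for the same weights. The best deterministic competitive ratio is $2$, and the best randomized ratio is unknown.

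**Related work.** The query model goes back to Kahan [12]. Erlebach et al. [9] introduced the MST problem in this model and showed that the optimal deterministic ratio is $2$. Their upper bound extends to matroids [8]. The offline problem of finding a cheapest sufficient query set is solvable in polynomial time through bipartite vertex cover [7, 4]. Non-adaptive queries [15], predictions [6], and experimental performance [10] have been studied as well.

Megow, Meißner, and Skutella [14] obtained the randomized ratio $1+1/\sqrt2$, also for non-uniform query costs and matroids, and observed a lower bound of $3/2$. They let the non-tree edges arrive one by one and adapt the water-filling algorithm of Wang and Wong [16] for online bipartite vertex cover. The optimal ratio for that online problem is $e/(e-1)\approx1.582$ [16].

Better bounds have been published for restricted instances. Mathwieser and Çela [13] achieve $3/2$ on cactus graphs. Ghasemi Nezhad [11] considers instances in which every block has at most $k$ uncertain edges outside its upper limit tree, or satisfies the dual condition. He obtains the ratio $1+\sqrt{k/(2(k+1))}$, and the ratio $3/2$ for unit costs and $k\le2$. These bounds tend to $1+1/\sqrt2$ as $k$ grows, and [11] lists an improvement on unrestricted instances as an open problem.

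**Our contribution.** We give such an improvement. Our main result, Theorem 11, is a randomized algorithm with competitive ratio $1+1/\sqrt3\approx1.577$ for all graphs and matroids and arbitrary query costs. This improves on [14], and on the bound of [11] for every $k\ge3$. The ratio is also smaller than $e/(e-1)$, the best that is possible for online bipartite vertex cover. We do not close the gap to $3/2$.

In Section 3 we assign to every edge, inside or outside the initial tree, a *witness list*. The lists depend on the weights but not on the decisions of the algorithm, and they can be uncovered one entry at a time. In Section 4 we let edges make partial payments toward the query costs of their witnesses. A *sweep* distributes such payments from one side to the other by a maximum flow.

In Section 5 we present the algorithm, which repeatedly tosses a fair coin to choose the side of the next sweep. Its analysis is recursive. A guarantee described by two parameters with product $\pi$ reduces, after one sweep, to a guarantee with product $4\pi-1$. The fixed point $\pi=1/3$ yields our ratio. The same induction bounds the cost by $1+\sqrt3$ times the optimum for every outcome of the coins. In Section 6 we stop the recursion after $k$ tosses. A single random bit already gives the ratio $1+1/\sqrt2$, and four bits give a ratio below $1.58$.

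Several ingredients come from earlier work. Witness sets are due to Bruce et al. [3]. The limit trees and the preprocessing are from [14]. Lemmas 2(iii) and 3 are matroid versions of statements of Erlebach et al. [6], who also use augmenting paths on a changing vertex cover instance. Partial payments follow the local-ratio method of Bar-Yehuda and Even [1]. We include proofs of the structural statements in the form that we need.

## 2. Problem Definition and Notation.

We work with a matroid on the ground set $E=\{1,\dots,m\}$, given by an independence oracle. For the MST problem, the elements are the edges of a connected graph, and bases, circuits, and cocircuits are spanning trees, cycles, and minimal cuts.

Each element $e$ has an *uncertainty interval* $A_e$, which is either open, $A_e=(L_e,U_e)$, or *trivial*, $A_e=\{L_e\}=\{U_e\}$. The *realization* $w$, with $w_e\in A_e$ for all $e$, is fixed in advance and hidden. Querying a non-trivial element $e$ costs $c_e>0$ and reveals $w_e$. Trivial elements have cost $0$ and count as queried from the start. For a vector $x$ and a set $J$ we write $x(J)=\sum_{e\in J}x_e$.

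A *state* is a set $S\subseteq E$ that contains all trivial elements. A vector $x$ is *consistent* with $S$ if $x_e=w_e$ for $e\in S$ and $x_e\in A_e$ otherwise. The state is *feasible* if some basis has minimum weight for all consistent vectors. Let OPT be the minimum cost of a feasible state. An algorithm is *$\rho$-competitive* if, for every instance and realization, it queries a feasible set of expected cost at most $\rho\cdot\mathrm{OPT}$. An element is *mandatory* if it belongs to every feasible state, and *optional* otherwise. Running time counts oracle calls and arithmetic operations.

The *greedy basis* $B$ of a linear order $\prec$ on $E$ consists of the elements that are not spanned by their predecessors. We use the following standard facts.

* **(G1)** The last element of a circuit is not in $B$. The first element of a cocircuit is in $B$.
* **(G2)** Every $f\notin B$ is last in its fundamental circuit $C(B,f)$. Every $e\in B$ is first in its fundamental cocircuit $D(B,e)$.
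* **(G3)** If $B'$ is the greedy basis of an order $\prec'$ and $z\in B\setminus B'$, then some $z'\in B'\setminus B$ satisfies $z\prec z'$ and $z'\prec' z$.

Fact (G3) follows from (G2) and the symmetric exchange property [2], which provides $z'\in B'\setminus B$ such that both $B-z+z'$ and $B'-z'+z$ are bases.

For a weight vector $x$, let $B(x)$ be the greedy basis for the order by increasing weight, with ties broken by index. A state $S$ *decides* an element $v$ if $v$ belongs to $B(x)$ for all consistent $x$ or for none. If $S$ decides $v$, then so does every superset of $S$.

**Lemma 1.** *A feasible state decides every element. Conversely, a state $S$ that decides every element of $E\setminus S$ is feasible.*

*Proof.* Let $B^*$ be minimum for all vectors consistent with a feasible state, and let $B'$ be minimum for one of them. The consistent vectors form a relatively open box. On this box the affine function $x\mapsto x(B')-x(B^*)$ is nonnegative and has a zero, so it vanishes identically. Hence the family of minimum weight bases is the same for all consistent $x$. The basis $B(x)$ is the unique member of this family with smallest sum of indices, so it does not depend on $x$.

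For the converse, let $x$ and $x'$ be consistent vectors that differ only in one coordinate $v\notin S$. If $B(x)\ne B(x')$, then (G3) gives two elements of the symmetric difference that are ranked oppositely by $x$ and $x'$. One of them must be $v$, which contradicts that $S$ decides $v$. Changing one coordinate at a time, we see that $B(x)$ is the same for all consistent $x$. ∎

## 3. Intuition and Structural Insight.

Consider two parallel edges with overlapping intervals. One of them must be queried, and a query to either may show that the other is needed too. With equal costs, a fair coin gives the ratio $3/2$, and this is best possible [14]. In a larger graph, tree edges compete in this way with non-tree edges. The difficulty is that queries can change the tree, and with it the pairs that compete. We therefore describe the competitors of each edge by a list that is fixed by the realization but is not known in advance.

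**Limit bases.** For a state $S$, define the *lower key* and the *upper key* of an element $v$ by
$$
\ell_v=u_v=(w_v,0,v)\quad\text{if }v\in S,\qquad\quad \ell_v=(L_v,1,v),\quad u_v=(U_v,-1,v)\quad\text{if }v\notin S.
$$
Keys are compared lexicographically; this tie-breaking is also used in [11]. Every consistent vector $x$ satisfies $\ell_v\le(x_v,0,v)\le u_v$. Let $B_L(S)$ and $B_U(S)$ be the greedy bases for increasing lower and upper keys. The state is *closed* if they coincide, and we then denote the common basis by $B_S$.

For the proofs, fix $\varepsilon>0$ smaller than half of every nonzero difference between two of the numbers $L_e,U_e,w_e$, $e\in E$. For $v\notin S$ and every element $g$, the definitions give
$$
\ell_g>\ell_v\ \Rightarrow\ w_g>L_v+\varepsilon,\qquad\qquad u_g<u_v\ \Rightarrow\ w_g<U_v-\varepsilon. \tag{1}
$$
Let $w^{v\downarrow}$ and $w^{v\uparrow}$ arise from $w$ by changing the weight of $v$ to $L_v+\varepsilon$ and $U_v-\varepsilon$, respectively.

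**Lemma 2.** *Let $S$ be a state.*

*(i) Let $v\notin S$. If $v\in B_L(S)$, then $v\in B(w^{v\downarrow})$. If $v\notin B_U(S)$, then $v\notin B(w^{v\uparrow})$.*

*(ii) Every element of $B_L(S)\setminus B_U(S)$ lies outside $S$ and is mandatory.*

*(iii) If $S\subseteq S'$ are closed states, then $B_S\setminus S'=B_{S'}\setminus S'$.*

*Proof.* (i) By (1), every predecessor of $v$ under $w^{v\downarrow}$ has a smaller lower key than $v$, and every element with a smaller upper key than $v$ precedes $v$ under $w^{v\uparrow}$. Both claims follow from the definition of the greedy basis.

(ii) For such an element $z$, fact (G3) gives $z'$ with $\ell_z<\ell_{z'}\le u_{z'}<u_z$. Hence $z\notin S$. By (i), the state $E\setminus\{z\}$ does not decide $z$, so $z$ is mandatory by Lemma 1.

(iii) Let $v\notin S'$. In passing from $S$ to $S'$, the keys of $v$ stay the same, no lower key decreases, and no upper key increases. Thus $v\in B_L(S)$ implies $v\in B_L(S')$, and $v\notin B_U(S)$ implies $v\notin B_U(S')$. ∎

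As in [14], we *preprocess* the instance by querying an element of $B_L(S)\setminus B_U(S)$ as long as the current state $S$ is not closed. This yields a closed state $S_0$ and queries only mandatory elements. The remaining elements $V=E\setminus S_0$ form two *sides*,
$$
T=V\cap B_{S_0}\qquad\text{and}\qquad R=V\setminus B_{S_0}.
$$
For a side $X$, we denote the opposite side by $\bar X$. By Lemma 2(iii), for every closed $S\supseteq S_0$, an element outside $S$ belongs to $B_S$ if and only if it belongs to $T$.

**Partners.** Let $S\supseteq S_0$ be closed and $v\notin S$.

* If $v\in R$, we call $v$ *settled* if $u_g<\ell_v$ for all $g\in C(B_S,v)-v$. Otherwise, its *partner* is the element of $C(B_S,v)-v$ with largest upper key.
* If $v\in T$, we call $v$ *settled* if $u_v<\ell_g$ for all $g\in D(B_S,v)-v$. Otherwise, its *partner* is the element of $D(B_S,v)-v$ with smallest lower key.

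**Lemma 3.** *If $v$ is settled, then $S$ decides $v$. Otherwise its partner $z$ lies outside $S$, on the side opposite to $v$, and the state $E\setminus\{v,z\}$ does not decide $z$.*

*Proof.* A settled element is last in its fundamental circuit, or first in its fundamental cocircuit, for every consistent vector. It is therefore decided by (G1).

Let $v\in R$ have partner $z$. By (G2) for the lower keys, $\ell_z<\ell_v<u_z$. Hence $z\notin S$ and $L_v<U_z$. As $z\in B_S$, we have $z\in T$, and $z\in B(w^{z\downarrow})$ by Lemma 2(i). Now let $x$ arise from $w$ by setting $x_z=U_z-\varepsilon$ and $x_v=L_v+\varepsilon$. Then $x_v<x_z$. By (1) and the choice of $z$, all other elements of $C(B_S,v)$ are lighter than $z$ as well. Thus $z\notin B(x)$. Both $w^{z\downarrow}$ and $x$ are consistent with $E\setminus\{v,z\}$.

Let $v\in T$ have partner $z$. By (G2) for the upper keys, $\ell_z<u_v<u_z$. Hence $z\notin S$, $L_z<U_v$, and $z\in R$. Lemma 2(i) gives $z\notin B(w^{z\uparrow})$. If we set $x_z=L_z+\varepsilon$ and $x_v=U_v-\varepsilon$ and keep all other weights, then $z$ is the lightest element of $D(B_S,v)$ by (1). Thus $z\in B(x)$. ∎

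**Witness lists.** The *trace* of an element $v\in V$ is the following process. It starts from $S=S_0$ and repeats these steps as long as $v\notin S$.

1. If $S$ is not closed, add the element of $B_L(S)\setminus B_U(S)$ with smallest index to $S$.
2. If $S$ is closed and $v$ is settled, stop.
3. If $S$ is closed and $v$ is not settled, add the partner of $v$ to $S$.

Let $S_v$ be the final state. The *witness list* $\Gamma(v)$ consists of the added elements that lie on the side opposite to $v$, in the order in which they are added. For $J\subseteq V$, let $\Gamma(J)$ be the union of the lists of the elements of $J$.

Each trace has its own state and ignores whatever else an algorithm has queried. The lists are therefore determined by the instance and the realization. The next step of a trace can be computed from the weights of the elements in its current state.

**Lemma 4.** *The traces have the following properties.*

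*(i) Every element that the trace of $v$ adds on the side of $v$ is mandatory.*

*(ii) If $Q^*$ is feasible and $v\in V\setminus Q^*$, then $\Gamma(v)\subseteq Q^*$.*

*(iii) If $z$ is optional and $z\in\Gamma(v)$, then $v\in\Gamma(z)$.*

*(iv) If $Q\supseteq S_0$ and $S_v\subseteq Q$ for all $v\notin Q$, then $Q$ is feasible.*

*Proof.* Elements added in Step 1 are mandatory by Lemma 2(ii), and partners lie on the opposite side. This proves (i).

For (ii), it remains to consider a partner $z$ of $v$. If $z\notin Q^*$, then $Q^*\subseteq E\setminus\{v,z\}$. By Lemma 3, $Q^*$ does not decide $z$, which contradicts Lemma 1.

In (iii), the optional element $z$ was added as a partner of $v$, so $E\setminus\{v,z\}$ does not decide $z$. By (i), the trace of $z$ does not add $z$ itself. It thus stops in Step 2, and $S_z$ decides $z$. Hence $S_z\not\subseteq E\setminus\{v,z\}$, which means $v\in S_z$. As $v\notin S_0$ lies on the side opposite to $z$, we get $v\in\Gamma(z)$.

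In (iv), the trace of each $v\notin Q$ stops in Step 2. So $S_v$, and hence $Q$, decides $v$, and Lemma 1 applies. ∎

## 4. An Algorithm Framework Based on Payments.

Our algorithms maintain a nondecreasing *payment* $y_v\in[0,c_v]$ for every $v\in V$, initially $0$. The *open cost* of $v$ is $\bar c_v=c_v-y_v$, and $v$ is *paid* if $\bar c_v=0$. An element is queried as soon as it is paid. No element is queried twice.

The *head* of $v$ is the first unpaid element of $\Gamma(v)$, if there is one. The *visible* part of $\Gamma(v)$ extends up to and including the head. If there is no head, the whole list is visible.

Initially, and after each payment, we advance every trace until it is about to add its head or until it ends. Along the way we query the elements that it adds on its own side. The elements that it adds on the opposite side are paid, so their weights are known. Thus the algorithm always knows all heads and all visible parts. An element that is queried while a trace advances keeps its open cost; its query has no effect on the bookkeeping.

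An element is *active* if it is unpaid and has a head. Lemma 4(i) and (iv) give the following.

**Observation 5.** *Every queried element is mandatory or paid. If no element is active, then the set of queried elements is feasible.*

Suppose the head $z$ of an active element $v$ has no head itself. Then the unpaid element $v$ is not in $\Gamma(z)$, so $z$ is mandatory by Lemma 4(iii). The procedure CLEAN-UP pays such elements $z$ in full as long as there are any. It pays nothing on optional elements, and afterwards the head of every active element is active.

All other payments of our main algorithm are made in *sweeps*. A sweep on the side $X$ with rate $\lambda$ lets every $v\in\bar X$ spend up to $\lambda\bar c_v$ on its witnesses. This does not change the open cost of $v$.

**Algorithm 1** SWEEP$(X,\lambda)$

> **Input:** A side $X$ and a rate $\lambda>0$.
>
> 1. Let $\bar c$ denote the open costs at the start of the sweep. Let $\varphi$ be the zero flow.
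> 2. **repeat**
> 3. &emsp; Form a network with an arc of capacity $\lambda\bar c_v$ from the source to each $v\in\bar X$, an arc of infinite capacity from $v$ to each visible $z\in\Gamma(v)$, and an arc of capacity $\bar c_z$ from each $z\in X$ to the sink.
> 4. &emsp; Augment $\varphi$ to a maximum flow along shortest augmenting paths.
> 5. &emsp; For each $z\in X$, raise the amount paid on $z$ in this sweep to the flow from $z$ to the sink.
> 6. &emsp; Query the newly paid elements and advance the traces.
> 7. **until** the network has gained no new arc.

An augmentation never decreases the flow on an arc into the sink, so payments are never taken back. New arcs appear only after a new element has been paid. Hence there are at most $m+1$ iterations, each of polynomial time [5]. We break ties by fixed rules. For a given realization, the result of a sweep is then determined by $X$, $\lambda$, and the current payments.

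The next lemma bounds the payments of a sweep from above and from below.

**Lemma 6.** *Let $\bar c$ be the open costs before* SWEEP$(X,\lambda)$, *and let $p_z$ be the amount that the sweep pays on $z\in X$.*

*(i) Every set $J\subseteq X$ of optional elements satisfies $p(J)\le\lambda\,\bar c(\Gamma(J))$.*

*(ii) Every set $J\subseteq\bar X$ has a subset $J_0$ such that all elements of $\Gamma(J_0)$ are paid after the sweep and*
$$
p(\Gamma(J))\ \ge\ \bar c(\Gamma(J_0))+\lambda\,\bar c(J\setminus J_0).
$$

*Proof.* (i) If $v$ sends flow to $z\in J$, then $z\in\Gamma(v)$, and so $v\in\Gamma(J)$ by Lemma 4(iii). Each such $v$ sends at most $\lambda\bar c_v$ in total.

(ii) Consider the final network and its maximum flow $\varphi$. Form a digraph on $V$ with an arc $v\to z$ for each $v\in\bar X$ and each visible $z\in\Gamma(v)$, and with the reverse arc $z\to v$ whenever $\varphi(v,z)>0$. Let $Z$ be the set of elements from which some unpaid element of $X$ can be reached, and put $J_0=J\setminus Z$.

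An element of $J_0$ has no head, since it would have an arc to its head. So its entire list is visible, paid, and disjoint from $Z$. In particular, $p(\Gamma(J_0))=\bar c(\Gamma(J_0))$.

An element $v\in J\cap Z$ sends exactly $\lambda\bar c_v$, since otherwise there would be an augmenting path. Every $z$ that receives flow from $v$ has an arc to $v$. It therefore lies in $Z$, and hence in $\Gamma(J)\setminus\Gamma(J_0)$. The payments on $\Gamma(J)\setminus\Gamma(J_0)$ thus total at least $\lambda\,\bar c(J\setminus J_0)$. ∎

We measure a procedure by comparing its payments on a set with the open cost of the witnesses of that set. Let $a_T,a_R>0$. A procedure is *$(a_T,a_R)$-bounded* if the following holds for every realization and every initial vector of payments. If $\bar c$ denotes the initial open costs and $P_v$ the total amount that the procedure pays on $v$, then for both sides $X$ and every set $J\subseteq X$ of optional elements,
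$$
\mathbb E[P(J)]\ \le\ a_X\,\bar c(\Gamma(J)), \tag{2}
$$
$$
P(J)\ \le\ \frac{\bar c(\Gamma(J))}{a_{\bar X}}\qquad\text{for every outcome of the random choices.} \tag{3}
$$
A bounded procedure need not reach a feasible state. In particular, the procedure that does nothing is bounded for all parameters. Running CLEAN-UP before a procedure preserves boundedness, because CLEAN-UP pays only on mandatory elements and can only lower open costs.

**Lemma 7.** *Suppose that, after preprocessing, we run an $(a,a)$-bounded procedure starting from zero payments. Then the set $Q$ of queried elements satisfies $\mathbb E[c(Q)]\le(1+a)\,\mathrm{OPT}$, and $c(Q)\le(1+1/a)\,\mathrm{OPT}$ for every outcome.*

*Proof.* Let $Q^*$ be an optimal feasible state. The elements of $V\setminus Q^*$ are optional. By Observation 5, every element of $Q\setminus Q^*$ is paid, so
$$
c(Q)\ \le\ c(Q^*)+P(T\setminus Q^*)+P(R\setminus Q^*).
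$$
Lemma 4(ii) gives $\Gamma(T\setminus Q^*)\subseteq R\cap Q^*$ and $\Gamma(R\setminus Q^*)\subseteq T\cap Q^*$. These two sets are disjoint, and the claims follow from (2) and (3). ∎

**Relation to Vertex Cover.** By Lemma 4(iii), the lists define an undirected bipartite graph on the optional elements, and by Lemma 4(ii) every feasible state covers its edges. In the online vertex cover view of [14], a non-tree edge plays no role before it arrives. Here every active element, on either side, exposes a witness from the start. We can therefore sweep in both directions and compare the two results on the same lists.

## 5. Randomized Algorithm.

Our algorithm COIN-SWEEP maintains two parameters $a_T$ and $a_R$, which describe the guarantee that the rest of the run has to meet. In each *round*, that is, each iteration of its loop, it sweeps on a random side and updates the parameters.

**Algorithm 2** COIN-SWEEP

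> **Input:** A matroid with uncertainty intervals and query costs.
> **Output:** A feasible query set $Q$.
>
> 1. Preprocess the instance, set all payments to $0$, and advance the traces.
> 2. Set $a_T:=a_R:=1/\sqrt3$.
> 3. **loop**
> 4. &emsp; Run CLEAN-UP.
> 5. &emsp; **if** no element is active **then return** the set $Q$ of queried elements.
> 6. &emsp; Choose $X\in\{T,R\}$ by a fresh fair coin.
> 7. &emsp; Run SWEEP$\big(X,\,1/(2a_{\bar X})\big)$.
> 8. &emsp; Set $(a_X,\,a_{\bar X}):=\big(2a_X-1/(2a_{\bar X}),\ 2a_{\bar X}\big)$.

Line 8 changes the product $\pi=a_Ta_R$ to $4\pi-1$. In COIN-SWEEP the product therefore stays at $1/3$. The rate in Line 7 then equals $\frac32a_X$, and Line 8 simply halves $a_X$ and doubles $a_{\bar X}$. We use the general form again in Section 6.

The idea of the analysis is as follows. Consider a set $J\subseteq T$ and suppose we sweep on $R$. For one part of $J$, the sweep pays off all witnesses, and this part causes no further cost. For the other part, the sweep lowers the open cost of the witnesses in proportion to the cost of that part. This saving is large enough to pay for the whole second part when the coin shows $T$ instead.

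**Lemma 8.** *Let $a_T,a_R>0$ with $a_Ta_R>1/4$. Consider a procedure that executes one round with these parameters and, unless it returns in Line 5, continues with a procedure that is bounded for the updated parameters. Then the combined procedure is $(a_T,a_R)$-bounded.*

*Proof.* The condition $a_Ta_R>1/4$ ensures that the updated parameters are positive. As CLEAN-UP preserves boundedness and nothing is paid after a return, it suffices to consider the procedure from Line 6 on. Let $\bar c$ be the open costs at that point.

By symmetry, we only treat a set $J\subseteq T$ of optional elements. Write $a=a_T$ and $b=a_R$. Let $J_0\subseteq J$ be the subset that Lemma 6(ii) provides for SWEEP$(R,1/(2a))$, and let $J_1=J\setminus J_0$. This partition is determined by the realization and the current payments. It does not depend on the coin, so we may use it for both outcomes.

*The coin shows $R$.* The sweep pays nothing on $J$. The updated parameters are $(2a,\ 2b-\frac1{2a})$. By Lemma 6(ii), the new open costs $\bar c\,'$ satisfy
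$$
\bar c\,'(\Gamma(J))\ \le\ \bar c(\Gamma(J))-\bar c(\Gamma(J_0))-\frac{\bar c(J_1)}{2a}. \tag{4}
$$
Applying (2) to the continuation gives
$$
\mathbb E[P(J)\mid X=R]\ \le\ 2a\,\bar c(\Gamma(J))-2a\,\bar c(\Gamma(J_0))-\bar c(J_1). \tag{5}
$$

*The coin shows $T$.* The sweep has rate $\frac1{2b}$ and leaves the open costs in $R$ unchanged. The updated parameters are $(2a-\frac1{2b},\ 2b)$. The total payment on $J_1$ cannot exceed $\bar c(J_1)$. For $J_0$, we apply Lemma 6(i) to the sweep and (2) to the continuation. This gives
$$
\mathbb E[P(J)\mid X=T]\ \le\ \bar c(J_1)+\Big(\frac1{2b}+2a-\frac1{2b}\Big)\bar c(\Gamma(J_0))\ =\ \bar c(J_1)+2a\,\bar c(\Gamma(J_0)). \tag{6}
$$
The average of (5) and (6) is $a\,\bar c(\Gamma(J))$, which proves (2).

We turn to (3). If the coin shows $T$, then the sweep and the continuation each pay at most $\bar c(\Gamma(J))/(2b)$ on $J$, by Lemma 6(i) and (3).

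If the coin shows $R$, then $\bar c\,'(\Gamma(J_0))=0$, so the continuation pays nothing on $J_0$ by (3). Hence $P(J)\le\bar c(J_1)$. Using (3) for the continuation and then (4), we obtain
$$
\Big(2b-\frac1{2a}\Big)P(J)\ \le\ \bar c\,'(\Gamma(J))\ \le\ \bar c(\Gamma(J))-\frac{P(J)}{2a}.
$$
Thus $P(J)\le\bar c(\Gamma(J))/(2b)$, and (3) holds in this case too. ∎

**Corollary 9.** *If the loop of* COIN-SWEEP *is started with $a_Ta_R=1/3$, then it is $(a_T,a_R)$-bounded.*

*Proof.* We show by induction on $k$ that the first $k$ rounds form a bounded procedure, simultaneously for all parameters with product $1/3$. For $k=0$ nothing is paid. The induction step is Lemma 8, since the updated parameters again have product $1/3$. Payments are nondecreasing in $k$, so (2) and (3) pass to the limit by monotone convergence. ∎

It remains to show that the algorithm stops.

**Lemma 10.** *The expected number of sweeps in* COIN-SWEEP *is at most $8m$.*

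*Proof.* Consider a moment just before Line 6. We claim that, with probability at least $1/4$, some unpaid element becomes paid by the end of the next two sweeps.

There is an active element, and the head of every active element is active. Following heads, we find a cycle that alternates between the two sides. Let $K_T\subseteq T$ and $K_R\subseteq R$ be its elements. Taking heads maps each of these sets bijectively to the other. Since $(\frac94)^2a_Ta_R=\frac{27}{16}>1$, there is a side $X$ with $\bar c(K_X)\le\frac94a_X\,\bar c(K_{\bar X})$. Hence some $v\in K_{\bar X}$ has a head $z$ with
$$
\bar c_z\ \le\ \tfrac94\,a_X\,\bar c_v .
$$

With probability $1/4$, the next two coins both show $X$. The corresponding rates are $\frac32a_X$ and $\frac34a_X$. Suppose that no new element becomes paid. Then no head changes, the intermediate CLEAN-UP does nothing, and both sweeps are executed. The open cost of $v$ stays the same, and $z$ remains the only unpaid visible element of $\Gamma(v)$. As the flows are maximum and $z$ stays unpaid, $v$ sends the full amount available to it to $z$ in both sweeps. This amounts to $\frac94a_X\bar c_v\ge\bar c_z$, so $z$ is paid, a contradiction.

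The claim holds for every history, and at most $m$ elements can become paid. The expected number of pairs of sweeps is therefore at most $4m$. ∎

We can now prove our main result.

**Theorem 11.** *For minimum spanning trees, and more generally for minimum weight matroid bases, with open or trivial uncertainty intervals and arbitrary query costs,* COIN-SWEEP *has competitive ratio $1+1/\sqrt3\approx1.577$. It runs in expected polynomial time, and its query cost never exceeds $(1+\sqrt3)\,\mathrm{OPT}$.*

*Proof.* By Lemma 10, the algorithm stops with probability one, and by Observation 5 it returns a feasible set. Both cost bounds follow from Corollary 9 and Lemma 7 with $a=1/\sqrt3$.

The preprocessing and each of the at most $m$ traces take at most $m+1$ steps. Each step computes two greedy bases and at most one fundamental circuit or cocircuit. Every round takes polynomial time, so Lemma 10 bounds the expected running time.

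To see that the ratio of the algorithm is not smaller, take two parallel edges $e$ and $f$ with
$$
A_e=(0,2),\quad w_e=\tfrac32,\quad c_e=\tfrac2{\sqrt3},\qquad\quad A_f=(1,3),\quad w_f=\tfrac52,\quad c_f=1 .
$$
Here $T=\{e\}$ and $R=\{f\}$, and each edge is the only witness of the other. The edge $f$ is mandatory and $\{f\}$ is feasible, so $\mathrm{OPT}=1$.

If the first coin shows $R$, then $f$ is paid and the algorithm stops. Otherwise the first round ends with $\bar c_e=1/(2\sqrt3)=a_T\bar c_f$. A subsequent sweep on $R$ halves $\bar c_f$ and doubles $a_T$, so it preserves this equation. The next sweep on $T$ pays $e$ in full. Thus $e$ is queried with probability $1/2$, and the expected cost is $1+1/\sqrt3$. ∎

## 6. Using Few Random Bits.

COIN-SWEEP may toss many coins. We now end the recursion after a fixed number of rounds with a deterministic procedure, which is the local-ratio algorithm for vertex cover [1] with scaled costs.

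**Algorithm 3** FINISH$(a_T,a_R)$

> **Input:** Parameters with $a_Ta_R=1$.
>
> 1. **while** there is an active element **do**
> 2. &emsp; Take an active element and its head, and name them $e\in T$ and $f\in R$.
> 3. &emsp; Let $\delta:=\min\{\bar c_e/a_T,\ \bar c_f\}$. Pay $a_T\delta$ on $e$ and $\delta$ on $f$.
> 4. &emsp; Query the newly paid elements and advance the traces.

**Lemma 12.** FINISH$(a_T,a_R)$ *stops after at most $m$ iterations and is $(a_T,a_R)$-bounded.*

*Proof.* In each iteration at least one new element becomes paid. Let $J\subseteq T$ consist of optional elements, and consider an iteration with $e\in J$. Either $f$ is the head of $e$, or $e$ is the head of $f$. In both cases $f\in\Gamma(e)$, using Lemma 4(iii) in the second. Hence
$$
P(J)\ \le\ a_T\,P(\Gamma(J))\ \le\ a_T\,\bar c(\Gamma(J)),
$$
where $\bar c$ denotes the initial open costs. The same argument gives the factor $1/a_T=a_R$ for sets $J\subseteq R$. Since $a_Ta_R=1$, conditions (2) and (3) coincide. ∎

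**Theorem 13.** *In the setting of Theorem 11, for every fixed integer $k\ge0$ there is an algorithm that uses at most $k$ random bits, runs in worst-case polynomial time, and has competitive ratio at most*
$$
1+\sqrt{\tfrac13+\tfrac23\cdot4^{-k}} .
$$

*Proof.* Let $\pi_j=\frac13+\frac23\cdot4^{-j}$. Then $\pi_0=1$ and $4\pi_j-1=\pi_{j-1}$ for $j\ge1$. We run COIN-SWEEP with the initial parameters $a_T=a_R=\sqrt{\pi_k}$. If it has not returned after $k$ rounds, the product of the parameters is $1$, and we call FINISH. The resulting query set is feasible by Observation 5.

Lemma 12 and $k$ applications of Lemma 8 show that the procedure is $(\sqrt{\pi_k},\sqrt{\pi_k})$-bounded. Lemma 7 gives the ratio. The procedure consists of at most $k$ rounds and one call of FINISH, each of polynomial time. ∎

For $k=0$ this is the optimal deterministic ratio $2$ of [9], and for $k=1$ it is the ratio $1+1/\sqrt2$ of [14]. For $k=2,3,4$ the bounds are approximately $1.612$, $1.586$, and $1.580$.
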